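# A Ratio Formula Linking Two Linear Programs for Kemeny Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny rule combines several rankings into one that has the fewest pairwise disagreements with them. Exact algorithms for it use lower bounds from linear programs. One such program has a constraint for every cycle of the pairwise majority graph, and another has constraints only for pairs and triples of candidates. Conitzer, Davenport, and Kalagnanam proved that the two have the same optimal value. We give a simpler proof, valid for every finite loopless directed graph with nonnegative weights. Any feasible solution of the first program defines shortest-path distances $d$, and the ratios $d(a,b)/(d(a,b)+d(b,a))$ form a feasible solution of the second that costs no more. Checking this takes one use of the triangle inequality.

## Introduction

In *rank aggregation*, several voters each order the same candidates, and a single order must be chosen on their behalf. The *Kemeny rule* [5] charges an order one unit whenever it and a voter disagree about a pair of candidates, and selects an order of least total charge. Finding one is NP-hard [1], even for three voters [9]. Exact algorithms therefore use search, and need good lower bounds to prune it.

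Davenport and Kalagnanam [3] obtained such bounds from edge-disjoint cycles in the pairwise majority graph. Conitzer, Davenport, and Kalagnanam [2] allowed the cycles to overlap, and determined how the resulting bounds compare. Their main theorem (Theorem 10 of [2]) says that the best cycle bound, which is the value of a linear program of possibly exponential size, is also the value of a program of cubic size. Their proof starts from an optimal solution of the large program. It uses tight cycle constraints to handle reversed edges, and then fills in the remaining variables one pair at a time while maintaining all cycle constraints.

The result also has a history in polyhedral combinatorics. Nutov and Penn [8] showed that a minimum fractional cycle cover can be found by a linear program of polynomial size, and Newman and Vempala [7] compared the standard relaxations of the linear ordering problem. The simplest earlier proof we know belongs to this line of work. It passes to a minimal solution and reaches a contradiction by splicing two tight cycles.[^1]

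In this paper, we replace these arguments with a formula. We read a feasible solution of the large program as edge lengths, let $d$ be the resulting distance, and put

$$z_{(a,b)}=\frac{d(a,b)}{d(a,b)+d(b,a)}.$$

Going from $a$ to $b$ and back is no longer than going around a triangle through $a$ and $b$. So the three ratios on a triangle are at least the three sides' shares of its perimeter, and these shares sum to 1. This is the constraint that the small program requires.

The ingredients are familiar. Reading a fractional cycle cover as a length function is standard [4; 10]. Ratios of this shape occur in models of binary choice [11], with $d(a,b)$ measuring the features that $a$ has and $b$ lacks. Enlarging denominators to a common one is a well-known device for proving inequalities. Our contribution is to combine them into a proof of this theorem, which we have not seen done before.

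[^1]: The attribution to [7] and the association of this argument with [7; 8] are from memory, as we had access only to their abstracts. We spell the argument out below so that it can be compared with ours.

## Definitions

### The pairwise majority graph

The vertices of the *pairwise majority graph* are the candidates. It has an edge $(a,b)$ when more voters prefer $a$ to $b$ than $b$ to $a$, and the weight $w_{(a,b)}$ is the difference between the two counts. The *cost* of a ranking is the total weight of the edges $(a,b)$ for which it places $a$ below $b$. This differs from the number of pairwise disagreements by a constant, so the Kemeny rankings are the rankings of least cost.

### General weighted graphs

From now on, $G=(V,E)$ is any finite directed graph without loops or parallel edges, with weights $w_e\ge 0$. Opposite edges are allowed. A *cycle* is a directed cycle through two or more distinct vertices, and $C$ is the set of cycles of $G$. Every closed walk with at least one edge contains a cycle: follow it until a vertex first repeats.

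## Bounds based on cycles

This section recalls the cycle bounds of [2; 3] so that we can state the full comparison at the end. The proof of the main theorem does not use it.

A *packing* assigns an amount $y_\gamma\ge0$ to each cycle $\gamma$, so that the cycles through any edge $e$ receive at most $w_e$ in total. Its *value* is $\sum_\gamma y_\gamma$. A ranking reverses some edge of every cycle, so its cost is at least the value of any packing. Let $B_1$, $B_2$, and $B_3$ be the largest values obtainable by the following three methods, respectively.

1. Choose edge-disjoint cycles, and give each the weight of its lightest edge.
2. Choose cycles in sequence. Give each the least weight remaining on any of its edges, and subtract that amount from all of its edges.
3. Choose any packing.

The following comparison and its examples come from [2].

**Theorem 1** *We have $B_1\le B_2\le B_3$, and each inequality is strict for some graph.*

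**Proof:** Each method is a special case of the next.

Take the union of the cycles $(1,2,3)$ and $(1,2,4)$, with weight 2 on $(1,2)$ and weight 1 elsewhere. These are its only cycles and they share an edge, so $B_1=1$ and $B_2=2$.

Next take the union of $(1,2,3,4)$, $(1,2,5,6)$, and $(3,4,5,6)$, with unit weights. Every cycle alternates between odd and even vertices and has at least four edges, so it uses at least two of $(1,2)$, $(3,4)$, $(5,6)$. Any two cycles therefore share an edge, and $B_2=1$. Giving $1/2$ to each of the three listed cycles shows that $B_3\ge 3/2$. ■

Both examples become majority graphs when their weights are doubled, by McGarvey's construction [6]. The two votes $a\succ b\succ v_1\succ\dots\succ v_k$ and $v_k\succ\dots\succ v_1\succ a\succ b$ add 2 to the margin of $a$ over $b$ and cancel on all other pairs.

## Bounds based on linear programs

We number the programs as in [2].[^2] By definition, $B_3$ is the value of the first.

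**Linear Program 1**
maximize $\sum_{\gamma\in C}y_\gamma$
subject to $y\ge0$ and
for all $e\in E$, $\ \sum_{\gamma\ni e}y_\gamma\le w_e$

Its dual asks for a cheapest fractional cover of the cycles.

**Linear Program 2**
minimize $\sum_{e\in E}w_ex_e$
subject to $x\ge0$ and
for all $\gamma\in C$, $\ \sum_{e\in\gamma}x_e\ge1$

The third program has a variable for each ordered pair of distinct vertices. Its integral solutions are the rankings, with $z_{(a,b)}=1$ meaning that $a$ is below $b$.

**Linear Program 3**
minimize $\sum_{e\in E}w_ez_e$
subject to $z\ge0$ and
for all distinct $a,b\in V$, $\ z_{(a,b)}+z_{(b,a)}=1$
for all distinct $a,b,c\in V$, $\ z_{(a,b)}+z_{(b,c)}+z_{(c,a)}\ge1$

Programs 2 and 3 are feasible (take $x\equiv1$ and $z\equiv 1/2$) and bounded below by 0, so both have optimal solutions.

[^2]: Nonnegativity is left implicit in [2]. It is needed, since otherwise a graph with one edge of positive weight would make Programs 2 and 3 unbounded.

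We begin with the easy direction. It is Theorem 9 of [2], and the argument is essentially the same.

**Theorem 2** *If $z$ is feasible for Linear Program 3, then its restriction to $E$ is feasible for Linear Program 2.*

**Proof:** For distinct $a,b,c$, the constraints give $z_{(a,b)}+z_{(b,c)}\ge 1-z_{(c,a)}=z_{(a,c)}$. Applying this repeatedly along a cycle $(v_1,\dots,v_k)$ gives
$$z_{(v_1,v_2)}+\dots+z_{(v_{k-1},v_k)}\ \ge\ z_{(v_1,v_k)}\ =\ 1-z_{(v_k,v_1)}. \qquad ■$$

The other direction is where the formula enters.

**Theorem 3** *If $x$ is feasible for Linear Program 2, then some $z$ feasible for Linear Program 3 has $z_e\le x_e$ for all $e\in E$.*

**Proof:** In the complete directed graph on $V$, give length $x_e$ to each $e\in E$ and length 1 to every other edge. Let $d$ be the shortest-path distance. Every cycle has length at least 1, because it either lies in $G$ or uses an added edge. A round trip between distinct vertices $a,b$ contains a cycle, so $d(a,b)+d(b,a)\ge1$. Define
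$$z_{(a,b)}=\frac{d(a,b)}{d(a,b)+d(b,a)}.$$
Then $z\ge 0$ and $z_{(a,b)}+z_{(b,a)}=1$. For $(a,b)\in E$, we have $z_{(a,b)}\le d(a,b)\le x_{(a,b)}$.

For distinct $a,b,c$, the triangle inequality $d(b,a)\le d(b,c)+d(c,a)$ gives
$$z_{(a,b)}\ \ge\ \frac{d(a,b)}{d(a,b)+d(b,c)+d(c,a)}.$$
Add this inequality to its two cyclic shifts. The right-hand sides sum to 1, so $z_{(a,b)}+z_{(b,c)}+z_{(c,a)}\ge1$. ■

For example, let $G$ be a 3-cycle with $x_e=1/2$ on each edge. The distances are $1/2$ forward and $1$ backward, so $z_e=1/3$ on each edge of $G$.

The main theorem follows at once. We include the stronger statement, implicit in the proof in [2], that optimal solutions extend without change.

**Theorem 4** *For nonnegative weights, Linear Programs 2 and 3 have the same optimal value. If all weights are positive, the optimal solutions of Linear Program 2 are exactly the restrictions to $E$ of the optimal solutions of Linear Program 3.*

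**Proof:** By Theorems 2 and 3, a feasible solution of either program yields a feasible solution of the other that costs no more. So the optimal values agree, and both constructions preserve optimality. If $x$ is optimal, the $z$ of Theorem 3 has the same cost and satisfies $z_e\le x_e$ on $E$. With positive weights, this forces $z_e=x_e$ on $E$. ■

Linear programming duality says that if a program has an optimal solution, then so does its dual, with the same value. Applying this to Programs 1 and 2 completes the comparison of [2]:
$$B_1\le B_2\le B_3=\mathit{opt}(\text{LP 1})=\mathit{opt}(\text{LP 2})=\mathit{opt}(\text{LP 3}),$$
where each inequality is strict on some instance.

## Comparison with earlier proofs

All the difficulty of the theorem lies in Theorem 3. The shortest form we know of the earlier argument for it completes the graph as we did, and then takes four steps.

1. Lower the lengths to a coordinatewise minimal nonnegative vector that still satisfies all cycle constraints of the complete graph.
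2. Deduce from minimality that each edge of positive length lies on a *tight* cycle, meaning one of length exactly 1.
3. Deduce that all lengths are at most 1. Hence, if two opposite edges have total length $s>1$, both have positive length.
4. Remove these two edges from their tight cycles and join the remaining paths. The resulting closed walk has length $2-s<1$ and contains a cycle, which is a contradiction.

The proof in [2] also rests on tight cycles, and adds an induction over the pairs of candidates with no edge between them.

Our proof shares with the four-step argument the completion of the graph and the fact that a closed walk contains a cycle. It replaces the four steps with one definition and one comparison of denominators. There is no extremal choice, no tight cycle, and no argument by contradiction. The pair constraints hold by the form of the ratio, and the triple constraints hold for any nonnegative $d$ that obeys the triangle inequality and makes the denominators positive. The cycle constraints are used only to show that the denominators are at least 1.

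## Conclusions

We gave a direct proof that, for nonnegative weights, the cycle program and the triple program provide the same lower bound on the cost of a Kemeny ranking. The proof divides each shortest-path distance by the corresponding round-trip distance. This converts any feasible solution of the cycle program, optimal or not, into a feasible solution of the triple program without increasing any shared variable. The conversion does not depend on the weights. It needs only one all-pairs shortest-path computation, and so takes $O(|V|^3)$ arithmetic operations.
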